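# The Exact Worst-Case Accuracy of Rules of Thumb in Unconstrained Concave Dynamic Programs with Bounded Curvature

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper finds the exact worst-case relationship between the order of a decision rule and its accuracy. Choices are unconstrained, and shocks are autoregressive with i.i.d. innovations of finite variance. The return function is jointly concave in choices and shocks, with curvature that varies by at most a factor $\kappa>1$. A rule has order $m$ if, at each date, it is a sum of functions of at most $m$ current or past innovations. The best such rule loses at most $\kappa\rho^{2m+2}-1$ times the welfare cost of uncertainty, where $\rho\in(0,1)$ solves $\rho^m(\rho^{m+1}+\rho-1)=1/\kappa$. With normal innovations, polynomials of degree $m$ in the innovations, with date-dependent coefficients, meet this bound. For every $m$, $\kappa$ and innovation distribution, the bound is approached as the dimension grows. In the worst-case economies, which have $n$ innovations per period, no rule with $o(n^{m+1})$ basis functions of any kind does asymptotically better.

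Keywords: rule of thumb, polynomial decision rule, certainty equivalence, cost of uncertainty

JEL Classification Numbers: C61, C63

## 1. INTRODUCTION

This paper determines how much welfare can be lost by confining an agent to decision rules of a given order. Smith (1991) proposed solving stochastic dynamic programs by optimizing over a parametric family of rules, and found that linear and quadratic rules do very well in a growth model. He left open how accuracy depends on the order or complexity of the rule, and which features of an economy decide whether simple rules succeed.

Both questions have an exact worst-case answer for unconstrained problems with linear shock processes and jointly concave returns whose curvature varies by at most a factor $\kappa$. Let $V$ be optimal welfare, $V^\circ$ optimal welfare without uncertainty, and $V_m$ the best welfare under a rule of order $m$ in the innovations. Then

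$$V-V_m\le\gamma_m(\kappa)\,(V^\circ-V),\tag{1}$$

where

$$\gamma_m(\kappa)=\kappa\rho^{2m+2}-1,\qquad \rho^m(\rho^{m+1}+\rho-1)=1/\kappa,\qquad 0<\rho<1.\tag{2}$$

No smaller constant is valid in all dimensions. The difference $V^\circ-V$ is the cost of uncertainty, in the spirit of Lucas (1987). The constant is unaffected by the discount factor, the horizon, and the size, persistence or distribution of the shocks. Letting $\kappa\downarrow1$ recovers the optimality of linear rules for quadratic returns, due to Simon (1956) and Theil (1957).

The guarantee comes from expanding a policy in the innovations. One keeps the terms of order zero and one, multiplies the term of order $k$ by $\rho^k$ for $2\le k\le m$, and discards the rest. The matching examples also defeat every rule built from $o(n^{m+1})$ basis functions, where $n$ is the number of innovations per period. With normal innovations and a fixed finite horizon, polynomials are therefore asymptotically unimprovable in the worst case, even by bases tailored to the economy.

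Earlier accuracy results are of other kinds. Santos (2000) bounds the error of a given rule by its Euler residuals. Kuhn, Wiesemann and Georghiou (2011) and Bampou and Kuhn (2011) bound the loss of linear and polynomial rules one problem at a time, by solving a dual program. Fleming (1971) and Messerer et al. (2024) study small shocks. Bertsimas and Goyal (2012) find a dimension-dependent worst-case gap for affine rules in two-stage robust optimization. I know of no earlier sharp bound covering all orders. The proofs adapt ideas from the geometry of Banach spaces.[1]

The guarantee concerns rules written in current and past innovations, with coefficients that may depend on the date. It is not proved for time-invariant polynomials in the current state, although the lower bound does apply to them.

Section 2 describes the economies and the rules. Section 3 states the guarantee and its sharpness. Section 4 treats symmetric economies and linear rules. Section 5 gives numerical values, and Section 6 concludes. All proofs appear in the Appendix.

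## 2. THE FRAMEWORK

### 2.1 The Problem

Given $x_0$, $z_0$, $\beta\in(0,1)$ and a horizon $1\le T\le\infty$, an agent maximizes

$$W(x)=E\sum_{t=0}^{T}\beta^t r(y_t),\qquad y_t=(x_t,x_{t+1},z_t),\qquad z_{t+1}=\Phi z_t+C\varepsilon_{t+1}.\tag{3}$$

Here $x_t\in\mathbb R^p$, $z_t\in\mathbb R^\ell$ and $\varepsilon_t\in\mathbb R^n$. A *policy* makes each $x_{t+1}$ a measurable function of $\varepsilon_1,\dots,\varepsilon_t$, with $\sum_t\beta^tE|x_{t+1}|^2<\infty$. There are no other constraints.

**Assumption 1** The scalar components of the $\varepsilon_t$, called *innovations*, are i.i.d. with mean zero and variance one. If $T=\infty$, the spectral radius of $\Phi$ is less than $\beta^{-1/2}$.

**Assumption 2** For a given $\kappa>1$, there is a positive semidefinite quadratic form $q(y)=y'Qy$ such that $r+q$ is concave and $r+\kappa q$ is convex.

For twice differentiable $r$, Assumption 2 says that $Q\preceq-\frac12\nabla^2r(y)\preceq\kappa Q$ for all $y$. Thus $\kappa$ measures how curvature changes from point to point, and does not depend on units. For example, the assumption holds if $r$ is a sum of concave functions of linear combinations of $y$, each with a second derivative that varies by at most a factor $\kappa$.

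Let $V=\sup_xW(x)$. Let $V^\circ$ be the value of the deterministic problem in which all innovations are zero.

**Assumption 3** $V^\circ<\infty$.

Since $r$ grows at most quadratically, $W(x)$ is finite for every policy. The mean path of a policy is feasible in the deterministic problem, so Jensen's inequality gives

$$W(x)\le\sum_t\beta^t r(Ey_t)\le V^\circ.\tag{4}$$

### 2.2 The Rules

**Definition 1** Let $m\ge1$.

(a) A policy has *order* $m$ if each $x_{t+1}$ is a sum of functions that each depend on at most $m$ innovations.

(b) It has *degree* $m$ if each $x_{t+1}$ is a polynomial of total degree at most $m$ in the innovations.

(c) It *uses $N$ basis functions* if $x_{t+1}=\sum_{j=1}^N\psi_{tj}f_{tj}(\varepsilon_1,\dots,\varepsilon_t)$ at each date, with constant vectors $\psi_{tj}$ and arbitrary scalar functions $f_{tj}$.

Let $V_m$ be the supremum of $W$ over policies of order $m$. A policy of degree $m$ has order $m$.[2] It is linear in its coefficients, so its simulated objective is concave in them. Part (c) includes splines and neural networks with a linear output layer fed by $N$ units.

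### 2.3 The Damped Expansion

Every square-integrable function $f$ of finitely many innovations has an orthogonal expansion $f=\sum_{k\ge0}\Pi_kf$. Two versions are used (see O'Donnell (2014), Chapters 8 and 11).

* In the *Hoeffding expansion*, $\Pi_kf$ is a sum of functions of $k$ innovations. Form $\varepsilon^*$ by independently keeping each innovation with probability $\rho$ and redrawing it otherwise.
* In the *Hermite expansion*, available for normal innovations, $\Pi_kf$ is a polynomial of degree $k$. Form $\varepsilon^*=\rho\varepsilon+\sqrt{1-\rho^2}\,\varepsilon'$, where $\varepsilon'$ is an independent copy of $\varepsilon$.

In both versions $\Pi_0f=Ef$, and $\Pi_kf$ depends only on the innovations that $f$ depends on. Affine functions have no components beyond $k=1$. Moreover, $\varepsilon^*$ has the same law as $\varepsilon$, and

$$P_\rho f\equiv E[f(\varepsilon^*)\mid\varepsilon]=\sum_k\rho^k\Pi_kf.\tag{5}$$

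The equation for $\rho$ in (2) has a unique root in $(0,1)$: its left side is strictly increasing wherever it is positive, and equals one at $\rho=1$. Using this root, define the *damped expansion* of a policy $x$ by

$$\tilde x_t=\Pi_0x_t+\Pi_1x_t+\sum_{k=2}^m\rho^k\,\Pi_kx_t.\tag{6}$$

Because $E|\tilde x_t|^2\le E|x_t|^2$, this is again a policy. It has order $m$, and in the Hermite version it has degree $m$. The operation (6) leaves $z_t$ unchanged, so it carries $y_t$ into $\tilde y_t=(\tilde x_t,\tilde x_{t+1},z_t)$.

## 3. EXACT RESULTS

**Proposition 1** Under Assumptions 1–3, the damped expansion of any policy satisfies, at every date,

$$E\,r(y_t)-E\,r(\tilde y_t)\le\gamma_m(\kappa)\,\big[r(Ey_t)-E\,r(y_t)\big].\tag{7}$$

Consequently (1) holds. If the innovations are normal, (1) also holds with $V_m$ replaced by the supremum over policies of degree $m$.

The proof is in the Appendix.

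Proposition 1 says that the loss from simplifying a policy is controlled, period by period, by the loss that the policy already suffers from risk. The next result shows that the constant is exact.

**Proposition 2** Fix $m\ge1$, $\kappa>1$, $\beta$, $T$ and any innovation distribution with mean zero and variance one. There is a sequence of economies satisfying Assumptions 1–3, indexed by large $n$ and with $V^\circ>V$, that has the following property. Given any sequence $N_n=o(n^{m+1})$, let $\mathcal R_n$ contain all policies of either of two types:

(i) for each date and each history of earlier innovations, $x_{t+1}$ is a sum of functions of at most $m$ components of $\varepsilon_t$;

(ii) the policy uses $N_n$ basis functions.

Then

$$\liminf_{n\to\infty}\ \frac{V-\sup_{x\in\mathcal R_n}W(x)}{V^\circ-V}\ \ge\ \gamma_m(\kappa).\tag{8}$$

The proof is in the Appendix.

Type (i) includes every policy of order $m$. Hence, for each innovation distribution,

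$$\sup\frac{V-V_m}{V^\circ-V}=\gamma_m(\kappa),\tag{9}$$

where the supremum is over economies of all dimensions that satisfy Assumptions 1–3 and have $V^\circ>V$. Type (i) also includes every policy generated by a polynomial of degree $m$ in $(x_t,z_t)$, such as Smith's linear and quadratic rules.

The worst-case economies have serially independent shocks, no link between periods, and $p=\binom n{m+1}$ choice variables. Dynamics therefore add nothing to the worst case.[3]

The two propositions also settle the trade-off when complexity means the number of basis functions. Suppose that the innovations are normal and that $T$ is finite and fixed. A policy of degree $m$ uses at most $\binom{nT+m}{m}=O(n^m)$ basis functions. Allow $N_n$ basis functions, chosen with full knowledge of the economy, where $N_n/n^m\to\infty$ and $N_n/n^{m+1}\to0$. Then the worst-case ratio of the welfare loss to $V^\circ-V$ converges to exactly $\gamma_m(\kappa)$. Worst-case accuracy improves in steps, at the powers of $n$.[4]

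**Proposition 3**

(a) Let $0<\gamma<\kappa-1$ and $\vartheta=\sqrt{(1+\gamma)/\kappa}$. Then $\gamma_m(\kappa)\le\gamma$ if and only if

$$m+1\ \ge\ \log\frac1\vartheta\ \Big/\ \log\frac{1-1/(\kappa\vartheta)}{1-\vartheta}.\tag{10}$$

For fixed $\gamma$ and $\kappa\to\infty$, the least such $m$ is asymptotic to $\frac{\sqrt{1+\gamma}}{2\gamma}\sqrt\kappa\,\log\kappa$.

(b) For fixed $m$ and $\kappa\downarrow1$, $\ \gamma_m(\kappa)\sim\dfrac{(\kappa-1)^2}{4(m+1)}$.

(c) For fixed $\kappa$ and $m\to\infty$, $\ \gamma_m(\kappa)\sim\dfrac{(\sqrt\kappa-1)\log\kappa}{2m}$.

The proof is in the Appendix.

Part (a) gives the order that is necessary and sufficient to guarantee a stated tolerance. Part (b) shows that a small variation in curvature causes only a second-order loss. Part (c) shows that the guarantee improves slowly with the order.

## 4. ANTITHETIC SYMMETRY AND LINEAR RULES

If the return treats positive and negative deviations alike, a policy can be averaged with its antithetic image. With normal innovations this removes the terms of even degree, so that rules of odd degree gain one order. Normality also allows rules of degree one to be written in terms of the current state $s_t=(x_t,z_t)$.

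**Proposition 4** Let Assumptions 1–3 hold with normal innovations.

(a) Consider economies with $r(-y)=r(y)$, $x_0=0$ and $z_0=0$. The smallest constant in (1) that is valid for policies of degree $m$ in all such economies is $\gamma_{m+1}(\kappa)$ if $m$ is odd, and $\gamma_m(\kappa)$ if $m$ is even.

(b) With or without symmetry, every policy of degree one is weakly dominated by a rule $x_{t+1}=b_t+K_ts_t$ with nonrandom, date-dependent coefficients.

The proof is in the Appendix.

Propositions 1, 2 and 4(b) show that, with normal innovations, $\gamma_1(\kappa)$ is the exact worst case for linear state feedback with date-dependent coefficients.

## 5. A NUMERICAL ILLUSTRATION

Table 1 evaluates (2). Consider a production-smoothing model with normal innovations and any number of goods. Suppose each cost is a convex, piecewise quadratic function of a linear deviation, zero with zero slope at the target, and at most twice as curved on one side as on the other. Then $\kappa=2$.

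The best linear rule with date-dependent coefficients loses at most 6.7% of the cost of uncertainty. Degree two lowers the guarantee to 4.6%. By (10), a guarantee of 1% for all economies with $\kappa=2$ requires order 14. If curvature varies by only ten percent, a linear rule already loses less than 0.12% of the cost of uncertainty.

## 6. CONCLUSION

Under Assumptions 1–3, the worst-case accuracy of a rule of thumb, relative to the cost of uncertainty, is determined by the order of the rule and the variation in the curvature of the return. Formula (2) gives the relationship exactly, and a damped expansion attains the guarantee.

Three questions remain. The first is whether polynomials of degree $m\ge2$ in the current state attain the same guarantee. The second is the best constant in a fixed dimension, where (1) holds but need not be sharp. The third is the treatment of inequality constraints and unbounded curvature. Both occur in the Brock–Mirman model, which the present results do not cover.

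## FOOTNOTES

1. Pisier (1980) bounds the projection onto linear terms by comparing it with averaging operators and controlling the remainder in a Hilbert norm. Bourgain (1984) proves sharpness with a norm built from a vector of monomials. Iyer et al. (2020) give an exposition of both. These ideas lie behind Propositions 1 and 2, respectively. Damping and truncating an expansion is a standard device (O'Donnell (2014)). Equation (A3) below uses the familiar representation of a smooth convex function as a Moreau (1965) envelope.

2. Lan and Meyer-Gohde (2013) use polynomials in the history of innovations to solve macroeconomic models. Guigues, Juditsky and Nemirovski (2020) study the tractability of rules that are sums of functions of a few consecutive shocks.

3. The return functions constructed in the Appendix have Lipschitz gradients. Subtracting a small multiple of $|x_t|^2$ and convolving with a narrow symmetric mollifier makes them strongly concave and infinitely differentiable. This preserves Assumption 2 and weakens the lower bound by an arbitrarily small amount.

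4. Ghorbani et al. (2021) find similar steps for random-feature regression. The dimension count used for type (ii) is of the kind used by Barron (1993).

## APPENDIX

Throughout, $\rho$ is the root in (2), and

$$\theta=\rho^{m+1},\quad a=\rho+\theta,\quad\delta=a-1>0,\quad L=\kappa-1,\quad R=1+\gamma_m(\kappa).$$

Equation (2) reads $\kappa\theta\delta=\rho$. Therefore

$$R=\kappa\theta^2=\frac{\rho\theta}{\delta},\qquad R-1=\frac{(1-\rho)(1-\theta)}{\delta}>0,\qquad L=\frac{(1-\theta)a}{\theta\delta}.\tag{A1}$$

It follows that

$$\frac{L(1-\rho)^2}{R-1}+\frac{\rho^2}{R}=\frac{a(1-\rho)+\rho\delta}{\theta}=1.\tag{A2}$$

**Proof of Proposition 1:**

*Step 1: a representation of the return.* The function $-r-q$ is convex, and subtracting $Lq$ from it gives a concave function. It is therefore differentiable with a Lipschitz gradient. Put

$$c(y)=r(0)+\nabla r(0)\cdot y-r(y),\qquad h=c-q.$$

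Then $h$ is convex and nonnegative, and $h-Lq$ is concave. On a line with direction in $\ker Q$, the function $h$ is both convex and concave. Being nonnegative, it is constant there. Thus $\nabla h$ takes values in the range of $Q$.

Define

$$g(u)=\sup_v\,\{h(u+v)-Lq(v)\}\in[0,\infty].$$

As a supremum of continuous convex functions, $g$ is convex and lower semicontinuous. Let $u(y)=y-Q^+\nabla h(y)/(2L)$, where $Q^+$ is the pseudoinverse. The function $v\mapsto h(u(y)+v)-Lq(v)$ is concave, and its gradient vanishes at $v=y-u(y)$. Hence

$$h(y)\le g(u)+Lq(y-u)\ \text{ for all }y,u,\quad\text{with equality at }u=u(y).\tag{A3}$$

*Step 2: comparison of the two policies.* Fix a date and write $y=y_t$, $\tilde y=\tilde y_t$ and $u=u(y)$. The vector $u$ is square integrable, and $g(u)$ is integrable by (A3). Write $\|f\|^2=E\,q(f)$ and $f_k=\Pi_kf$. Components of different orders are orthogonal in this seminorm. Set

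$$\Delta_k=\|y_k\|^2+L\|y_k-u_k\|^2,\qquad \tilde\Delta_k=\|\tilde y_k\|^2+L\|\tilde y_k-\rho^ku_k\|^2.$$

The equality in (A3) gives

$$E\,c(y)=E\,g(u)+\sum_{k\ge0}\Delta_k.\tag{A4}$$

By (5) and Jensen's inequality, $E\,g(P_\rho u)\le E\,g(u)$. Applying the inequality in (A3) to the pair $(\tilde y,P_\rho u)$ gives

$$E\,c(\tilde y)\le E\,g(u)+\sum_{k\ge0}\tilde\Delta_k.\tag{A5}$$

Jensen's inequality and (A3) also give $E\,g(u)+\Delta_0\ge g(Eu)+\Delta_0\ge c(Ey)$. By (A4),

$$\sum_{k\ge1}\Delta_k\le E\,c(y)-c(Ey).\tag{A6}$$

*Step 3: comparison order by order.* We have $\tilde\Delta_0=\Delta_0$. For $2\le k\le m$, we have $\tilde\Delta_k=\rho^{2k}\Delta_k\le R\Delta_k$.

For $k>m$, $\tilde y_k=0$. The triangle and Cauchy–Schwarz inequalities give $\|u_k\|^2\le(1+1/L)\Delta_k$. Hence

$$\tilde\Delta_k=L\rho^{2k}\|u_k\|^2\le\kappa\theta^2\Delta_k=R\Delta_k.$$

For $k=1$, put $A=\|y_1\|$ and $B=\sqrt L\,\|y_1-u_1\|$. Since $y_1-\rho u_1=(1-\rho)y_1+\rho(y_1-u_1)$,

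$$L\|y_1-\rho u_1\|^2\le\big(\sqrt L(1-\rho)A+\rho B\big)^2\le\Big[\frac{L(1-\rho)^2}{R-1}+\frac{\rho^2}R\Big]\big[(R-1)A^2+RB^2\big].$$

The first bracket equals one by (A2). Adding $A^2$ gives $\tilde\Delta_1\le R\Delta_1$.

*Step 4: conclusion.* Combining Step 3 with (A4)–(A6),

$$E\,c(\tilde y)-E\,c(y)\le(R-1)\big[E\,c(y)-c(Ey)\big].$$

Because $E\tilde y=Ey$, the affine part of $c$ cancels on both sides, and this is (7). Summing over dates and using (4) gives $W(\tilde x)\ge RW(x)-(R-1)V^\circ$. Taking the supremum over $x$ gives (1). The Hermite version gives the statement about degree. ∎

**Proof of Proposition 2:**

Write $k=m+1$ and $b=(k\rho^m)^{-1/2}$. All $o(1)$ terms refer to $n\to\infty$. They are uniform over dates and over policies in $\mathcal R_n$.

*Step 1: a tangent inequality.* We show that

$$s-b^2s^k\le\rho-b^2\theta\qquad\text{for all }s\in[-1,1].\tag{A7}$$

This is equivalent to $f(s)\equiv s^k-\rho^k-k\rho^m(s-\rho)\ge0$. Convexity proves it on $[0,1]$, and on all of $[-1,1]$ when $k$ is even. When $k$ is odd, $f$ is concave on $[-1,0]$, so it remains to check $s=-1$. Using $\theta>1-\rho$ and Bernoulli's inequality,

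$$f(-1)=-1+m\theta+(m+1)\rho^m\ge-1+m(1-\rho)+\rho^m\ge0.$$

Note also that the right side of (A7) equals $\rho(1-1/k)>0$.

*Step 2: the shocks.* Take $x_0=0$, $z_0=0$, and $z_t=\varepsilon_t/\sqrt n$ for $t\ge1$. Fix $t\ge1$ and write $z=z_t$. Then $E|z|^2=1$. By the law of large numbers, $|z|^2\to1$ in $L^1$, so $|z|\to1$ in $L^2$. Finite variance implies that $\max_i|z_i|\to0$ in probability.

We can therefore choose $\eta_n\to0$ such that, with

$$D_n=\{v\in\mathbb R^n:|v|=1,\ \max_i|v_i|\le\eta_n\},$$

the event $G=\{z\ne0,\ z/|z|\in D_n\}$ has probability tending to one.

Let $p=\binom nk$ and define $\varphi:\mathbb R^n\to\mathbb R^p$ by

$$\varphi_S(v)=\sqrt{k!}\,\prod_{i\in S}v_i,\qquad S\subset\{1,\dots,n\},\ |S|=k.$$

Then $|\varphi(v)|\le|v|^k$ and $E\,\varphi(z)\varphi(z)'=(k!/n^k)I$.

For $v,w\in D_n$, expand $(v\cdot w)^k$. The terms with distinct indices sum to $\varphi(v)\cdot\varphi(w)$. Bounding the terms with a repeated index gives

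$$|\varphi(v)\cdot\varphi(w)-(v\cdot w)^k|\le\binom k2\sum_i(v_iw_i)^2\Big(\sum_i|v_iw_i|\Big)^{k-2}\le\binom k2\eta_n^2.\tag{A8}$$

Let $\hat\varphi=\varphi(z/|z|)$ on $G$, and $\hat\varphi=0$ elsewhere. Both $E|\hat\varphi|^2$ and $E|\varphi(z)|^2$ are at most one. By (A8), the nonnegative variable $\hat\varphi\cdot\varphi(z)=|z|^k|\hat\varphi|^2$ tends to one in probability. Fatou's lemma then gives

$$E|\hat\varphi-\varphi(z)|^2\to0.\tag{A9}$$

*Step 3: the return.* Let $K$ be the convex hull of the origin and the points $(w,b\varphi(w))$ for $w\in D_n$. It is compact. With $Y=(az_t,x_{t+1})$, define

$$q=|Y|^2,\qquad c=|Y|^2+L\operatorname{dist}(Y,K)^2,\qquad r=-c.$$

The function $r+q=-L\operatorname{dist}(Y,K)^2$ is concave. The function $r+\kappa q=L\max_{U\in K}(2Y\cdot U-|U|^2)$ is convex. So Assumption 2 holds. Since $c\ge0$ and $c(0)=0$, we have $V^\circ=0$. Since $c\ge a^2|z_t|^2$, we have $V<0$.

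*Step 4: a good policy.* Choose $x_1=0$, which costs nothing at date zero. For $t\ge1$ choose $x_{t+1}=(L/\kappa)\,b\,\hat\varphi$. On $G$, compare $Y$ with the point $(z/|z|,b\hat\varphi)\in K$. This gives

$$c\le a^2|z|^2+L(a|z|-1)^2+Lb^2/\kappa.$$

Off $G$, we have $c\le\kappa a^2|z|^2$. Therefore

$$E\,c\le\Delta+o(1),\qquad\Delta\equiv a^2+L\delta^2+Lb^2/\kappa.\tag{A10}$$

*Step 5: restricted policies are nearly orthogonal to $\hat\varphi$.* Take a policy in $\mathcal R_n$. Write $\xi=x_{t+1}$ and $\sigma^2=E|\xi|^2$.

Suppose it is of type (i), and fix $S$ with $|S|=m+1$. For $J\subset S$, let $\xi^J$ be $\xi$ evaluated after the components of $\varepsilon_t$ in $J$ are replaced by those of one independent copy. Each summand of $\xi$ omits some index of $S$, so

$$\sum_{J\subset S}(-1)^{|J|}\xi^J=0.$$

For nonempty $J$, independence and zero means give $E[\xi^J\varphi_S(z)]=0$. Hence $E[\xi\,\varphi_S(z)]=0$ for every $S$, and $E[\xi\cdot\varphi(z)]=0$.

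Suppose instead that it is of type (ii). Then $\xi$ lies in a fixed subspace of dimension at most $N_n$. If $\Pi$ is the orthogonal projection onto that subspace,

$$|E[\xi\cdot\varphi(z)]|\le\sigma\big(E|\Pi\varphi(z)|^2\big)^{1/2}\le\sigma\,(N_nk!/n^k)^{1/2}.$$

In both cases, (A9) yields

$$|E[\xi\cdot\hat\varphi]|\le o(1)\,\sigma.\tag{A11}$$

*Step 6: the cost of a restricted policy.* On $G$, put $v=z/|z|$ and $\nu=\theta\,(v,-b\varphi(v))$. Then $|\nu|^2\le\theta^2(1+b^2)$. By (A7) and (A8),

$$\nu\cdot U\le\theta(\rho-b^2\theta)+o(1)$$

at every point that generates $K$, including the origin. The same bound therefore holds on all of $K$.

Since $|Y-U|^2\ge2\nu\cdot(Y-U)-|\nu|^2$, on $G$ we have

$$\operatorname{dist}(Y,K)^2\ge2\theta\big(a|z|-b\,\xi\cdot\hat\varphi\big)-2\theta(\rho-b^2\theta)-\theta^2(1+b^2)-o(1).$$

Off $G$, use the lower bound zero. Take expectations, using (A11), $E[|z|1_G]\to1$ and $a-\rho=\theta$. The result is

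$$E\operatorname{dist}(Y,K)^2\ge\theta^2(1+b^2)-o(1)(1+\sigma).$$

Also $E|Y|^2=a^2+\sigma^2$, and $\sigma^2-o(1)\sigma\ge-o(1)$. Hence

$$E\,c\ge a^2+L\theta^2+Lb^2\theta^2-o(1).\tag{A12}$$

*Step 7: the ratio.* Substituting the expression for $L$ in (A1) gives

$$a^2+L\theta^2=\frac{a\rho(\theta+\delta)}{\delta},\qquad a^2+L\delta^2=\frac{a(\theta+\delta)}{\theta}.$$

The first quantity is $R=\rho\theta/\delta$ times the second. Also $Lb^2\theta^2=R\,Lb^2/\kappa$. The right side of (A12) is therefore $R\Delta-o(1)$.

Let $\omega=\sum_{t=1}^T\beta^t$. By (A10), $0<-V\le\omega(\Delta+o(1))$. By (A12), $-W(x)\ge\omega(R\Delta-o(1))$ for all $x\in\mathcal R_n$. Since $V^\circ=0$, (8) follows. ∎

**Proof of Proposition 3:**

(a) On $(\kappa^{-1/2},1)$, the function

$$\varrho(\vartheta)=\frac{1-\vartheta}{1-1/(\kappa\vartheta)}$$

is strictly decreasing, with values in $(0,1)$. The number $\theta$ lies in this interval by (A1). The identity $\kappa\theta\delta=\rho$ says that $\rho=\varrho(\theta)$, so $\varrho(\theta)^{m+1}=\theta$.

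Now $\gamma_m(\kappa)\le\gamma$ is equivalent to $\theta\le\vartheta$. By monotonicity, this is equivalent to $\varrho(\vartheta)^{m+1}\le\vartheta$, which is (10). As $\kappa\to\infty$, the numerator in (10) is asymptotic to $\frac12\log\kappa$. The denominator is asymptotic to $\vartheta-1/(\kappa\vartheta)=\gamma/\sqrt{(1+\gamma)\kappa}$.

(b) The function $\rho^m(\rho^{m+1}+\rho-1)$ has derivative $2m+2$ at $\rho=1$. Thus $1-\rho\sim(\kappa-1)/(2m+2)$. By (A1), $\gamma_m(\kappa)\sim(m+1)(1-\rho)^2$, which gives the claim.

(c) Since $\rho^{m+1}>\kappa^{-1/2}$, we have $\rho\to1$. The identity $\kappa\theta(\theta+\rho-1)=\rho$ then gives $\theta\to\kappa^{-1/2}$. Consequently $m(1-\rho)\to\frac12\log\kappa$ and $(1-\theta)/\delta\to\sqrt\kappa-1$. The claim follows from (A1). ∎

**Proof of Proposition 4:**

(a) Since $z_t$ is linear in the innovations and $r$ is even, the policies $x(\varepsilon)$ and $-x(-\varepsilon)$ have equal welfare. By concavity their average does at least as well. The average is odd, so its Hermite components of even degree vanish. If $m$ is odd, its damped expansion of order $m+1$ therefore has degree $m$, and Proposition 1 gives the constant $\gamma_{m+1}(\kappa)$. If $m$ is even, Proposition 1 gives $\gamma_m(\kappa)$ directly.

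For sharpness, let $m'$ be the even number in $\{m,m+1\}$, and take the economies of Proposition 2 for order $m'$. There $\varphi$ is odd and $D_n=-D_n$. Hence $K=-K$ and $r$ is even. Policies of degree $m$ are of type (i) for order $m'$, so (8) applies with $\gamma_{m'}(\kappa)$.

(b) Under a policy of degree one, all variables are jointly normal. Regress $x_{t+1}$ on $s_t$ to obtain

$$x_{t+1}=b_t+K_ts_t+e_t.$$

The residual $e_t$ is centered, normal and independent of $s_t$. The vector $\varepsilon_{t+1}$ is independent of $(s_t,e_t)$. Let hats denote the process generated from $s_0$ by the same rule with $e_t$ deleted.

By induction on $t$, the vectors $\hat s_t$ and $\hat y_t$ have the same means as $s_t$ and $y_t$, and covariance matrices that are no larger. Thus $y_t$ is distributed as $\hat y_t$ plus an independent centered normal vector. It follows that the new rule defines a policy. Jensen's inequality gives $E\,r(\hat y_t)\ge E\,r(y_t)$ at every date. ∎

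## TABLE 1

Worst-Case Welfare Loss as a Percentage of the Cost of Uncertainty

(Entries are $100\,\gamma_m(\kappa)$, rounded)

| $\kappa$ | Order 1 | Order 2 | Order 3 |
|---|---|---|---|
| 1.1 | 0.115 | 0.077 | 0.058 |
| 1.5 | 2.18 | 1.47 | 1.11 |
| 2 | 6.70 | 4.57 | 3.47 |
| 4 | 31.4 | 21.7 | 16.6 |
| 10 | 116 | 80.7 | 61.5 |
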